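# A short proof of consistency and asymptotic normality of maximum likelihood under spatial lattice sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ying's theorem that the maximum likelihood estimators for a Gaussian field with multiplicative Ornstein–Uhlenbeck covariance, observed on a lattice, are strongly consistent and asymptotically normal. Once each Kronecker factor is scaled to have determinant one, the estimator minimizes a single Gaussian quadratic form. The normalized Hessian of this form in the parameter converges uniformly, on the whole parameter set, to a positive diagonal matrix. Both conclusions then follow from Taylor's formula. The proof is the same in every dimension $d\ge2$, and for asymptotic normality it requires only that the mesh of the lattice tend to zero.

*Key words and phrases.* Gaussian random fields, lattice sampling, fixed-domain asymptotics, profile likelihood, convexity.

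## 1. Introduction

Sacks, Welch, Mitchell and Wynn (1989) model the output of a computer experiment as a sample path of a Gaussian field, and fit its covariance by maximum likelihood. A basic example is the centered field $X$ on $[0,1]^d$ with

$$
E[X(u)X(u')]=\sigma^2\exp\Big\{-\sum_{i=1}^d\theta_i|u_i-u_i'|\Big\}.\tag{1.1}
$$

The domain is fixed, so neighboring observations become more strongly dependent as the sample grows.

For $d=1$, only the product $\sigma^2\theta_1$ can be estimated consistently; see Ying (1991). For $d\ge2$ and data on a lattice, Ying (1993) showed that the maximum likelihood estimators of all the parameters are strongly consistent and asymptotically normal. His proof for $d=2$ obtains consistency from a term-by-term almost sure expansion of the likelihood. Normality comes from a second, finer expansion of the score equations and a martingale central limit theorem. For $d\ge3$, he omits the proof of consistency and sketches that of normality for equally spaced lattices.

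Van der Vaart (1996) proved asymptotic efficiency for $d=2$. According to Remark 8 of Ying (1993), that work uses a reparametrization and expansions of the same type. Loh (2005) treats a smoother product covariance. The general fixed-domain theory of Castruccio (2026) excludes separable models such as (1.1). We know of no earlier proof of Ying's theorem that avoids these expansions.

The proof below replaces them by one deterministic calculation on a single coordinate axis, Lemma 1. This calculation shows that a monotone transform of the profile likelihood is eventually strictly convex on the whole parameter set. Consistency, the rates and the limit law then come from the same estimate. The only distributional input is the moment generating function of a chi-square variable.

Several ingredients are borrowed. The Kronecker structure and the autoregressive innovations are also Ying's starting point, and the function $g$ of Lemma 1 can be read off from his equation (4.18). Absorbing a determinant into a sum of squares is familiar in time series [Ansley (1979)], and here it yields an orthogonal scale parameter in the sense of Cox and Reid (1987). Franks, Oliveira, Ramachandran and Walter (2021) combine normalized Kronecker factors, a gradient bound and geodesic convexity for the unstructured tensor normal model. Sobolev inequalities are a standard way to control a likelihood uniformly in its parameter; see Bachoc (2020). Lemma 3 is classical; for its moment bound see Whittle (1960). No result from these papers is assumed.

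Section 2 fixes the notation. Section 3 states the two main theorems, and Section 4 proves them. Section 5 specializes them to Ying's sampling schemes and recovers each assertion of his Theorems 1–4.

## 2. Notation and assumptions

Let $d\ge2$, and let $(\theta^0,\sigma_0^2)$ be the true parameter. The field is observed on the product of the sets

$$
0\le u^{(i)}_1<\dots<u^{(i)}_{n_i}\le1,\qquad i=1,\dots,d.
$$

Put $u^{(i)}_0=0$ and $u^{(i)}_{n_i+1}=1$, and define

$$
N=\prod_i n_i,\qquad N_i=N/n_i,\qquad n_*=\min_i n_i,\qquad \delta=\max_{i,k}\big(u^{(i)}_k-u^{(i)}_{k-1}\big).
$$

Since $d\ge2$ and the gaps on each axis sum to one,

$$
N_i\ge n_*,\qquad 1/n_*\le2\delta.\tag{2.1}
$$

Let $R_i(t)=\big(\exp\{-t|u^{(i)}_k-u^{(i)}_l|\}\big)_{1\le k,l\le n_i}$. The lexicographically ordered data vector satisfies

$$
x\sim N\Big(0,\ \sigma^2\bigotimes_i R_i(\theta_i)\Big).\tag{2.2}
$$

Fix a compact set $C\subset(0,\infty)^d$ with $\theta^0$ in its interior. Let $(\hat\theta,\hat\sigma^2)$ maximize the likelihood of (2.2) over $C\times(0,\infty)$; a maximizer exists almost surely by Lemma 2. Write $\tau=\sigma^2\prod_i\theta_i$, and define $\tau_0$ and $\hat\tau$ accordingly.

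Limits are taken along a sequence of lattices, not necessarily nested, whose index $\nu$ is usually suppressed. We assume throughout that

$$
\delta\to0.\tag{2.3}
$$

For almost sure statements only, we also assume that

$$
\sum_\nu n_*(\nu)^{-q}<\infty\quad\text{for some }q\ge1.\tag{2.4}
$$

Ying's assumptions imply both conditions, as we check in Section 5.

The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. Recall that $\|AA'\|\le\|A\|\|A'\|$, and that the trace and both matrix norms are multiplicative under $\otimes$.

Fix a compact interval $J\subset(0,\infty)$, of length at least one, such that $C\subset B:=J^d$. Constants $K$, and those implied by $O(\cdot)$, do not depend on the lattice. For a scalar, vector or matrix function $f$ on $J$, we write

$$
f=\mathcal O(\varepsilon)\quad\text{if}\quad\sup_{t\in J}\|f^{(r)}(t)\|\le K_r\,\varepsilon\ \text{ for every }r\ge0.
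$$

Such estimates can be differentiated and, by Leibniz's rule, multiplied.

## 3. Consistency and asymptotic normality

**Theorem 1.** *Under* (2.3) *and* (2.4),

$$
(\hat\theta,\hat\sigma^2)\to(\theta^0,\sigma_0^2)\quad\text{a.s.}\tag{3.1}
$$

*Almost surely, from some index on, the estimator is unique and is a local maximizer of the likelihood on $(0,\infty)^{d+1}$. Under* (2.3) *alone,* (3.1) *holds in probability.*

**Theorem 2.** *Under* (2.3),

$$
\begin{pmatrix}\sqrt N\,(\hat\tau-\tau_0)\\ \sqrt{N_1}\,(\hat\theta_1-\theta_1^0)\\ \vdots\\ \sqrt{N_d}\,(\hat\theta_d-\theta_d^0)\end{pmatrix}
\Rightarrow N\left(0,\ \operatorname{diag}\Big(2\tau_0^2,\ \frac{2(\theta_1^0)^2}{1+\theta_1^0},\dots,\frac{2(\theta_d^0)^2}{1+\theta_d^0}\Big)\right).\tag{3.2}
$$

**Remark 1.** For the limit law of $\hat\theta$, Ying (1993) assumes that the $n_i$ have the same order. He also assumes gaps of size $o(n_i^{-1/2})$ when $d=2$, and equal gaps when $d\ge3$. Theorem 2 needs none of these conditions. The singular joint limit of $(\hat\theta,\hat\sigma^2)$ is deduced in Section 5.

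**Remark 2.** The assumption $d\ge2$ enters only through the inequality $N_i\ge n_*$. The number $N_i$ counts the lattice lines parallel to the $i$th axis, and it acts as the sample size for $\theta_i$. For $d=1$ it equals one.

## 4. Proofs of Theorems 1 and 2

We begin with a single axis $i$ and drop that index. Put $a=\theta_i^0$ and $\Delta_k=u_k-u_{k-1}$ for $2\le k\le n$. Define a lower triangular matrix $W(t)$ by

$$
(W(t)y)_1=y_1,\qquad (W(t)y)_k=\frac{y_k-e^{-t\Delta_k}y_{k-1}}{\sqrt{1-e^{-2t\Delta_k}}}\quad(k\ge2).
$$

If $y$ has covariance $R(t)$, the numerator is uncorrelated with $y_1,\dots,y_{k-1}$ and has variance $1-e^{-2t\Delta_k}$. Hence $WRW^T=I$, that is, $R^{-1}=W^TW$. Set

$$
V(t)=\sqrt{t/a}\;W(t)W(a)^{-1},\qquad \ell=\log\det(V^TV),\qquad P=e^{-\ell/n}\,V^TV.\tag{4.1}
$$

Thus $P(t)$ is positive definite, $\det P(t)=1$, $P(a)=I$ and $\ell(a)=0$.

**Lemma 1.** *Let*

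$$
g(t)=\frac ta-1-\log\frac ta+\frac{(t-a)^2}{2a},\qquad\text{so that}\qquad g''(t)=\frac1{t^2}+\frac1a .
$$

*Then*

(i) $\ell=\mathcal O(1)$ *and* $P=I+\mathcal O(1)$;

(ii) $\operatorname{tr}P=n+g+\mathcal O(\delta)$;

(iii) $\operatorname{tr}P'(a)=0$ *and* $\|P'(a)\|^2=g''(a)+O(\delta)$.

*Proof.* Let $e_k$ and $v_k$ be the $k$th rows of $I$ and $W(a)^{-1}$. The latter matrix is lower triangular, and its rows have Gram matrix $R(a)$. Therefore $e_k$ and $v_{k-1}$ are orthonormal. The identity $W(a)W(a)^{-1}=I$ reads

$$
v_1=e_1,\qquad v_k=e^{-a\Delta_k}v_{k-1}+\sqrt{1-e^{-2a\Delta_k}}\;e_k .
$$

Write $1-e^{-y}=y\varphi(y)$, where $\varphi(y)=\int_0^1e^{-yw}\,dw$ is smooth and positive on $\mathbb R$. Substituting in (4.1), we find that the first row of $V(t)$ is $\sqrt{t/a}\,e_1$ and that its $k$th row, for $k\ge2$, is

$$
\alpha_ke_k+\sqrt{\Delta_k}\,\beta_kv_{k-1},\qquad
\alpha_k=\sqrt{\frac{\varphi(2a\Delta_k)}{\varphi(2t\Delta_k)}},\qquad
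\beta_k=\frac{(t-a)\,e^{-a\Delta_k}\varphi((t-a)\Delta_k)}{\sqrt{2a\,\varphi(2t\Delta_k)}} .
$$

Both coefficients are fixed smooth functions of $(t,\Delta_k)\in J\times[0,1]$, and $\alpha_k$ is positive. Taylor's formula at $\Delta_k=0$ gives

$$
\alpha_k=1+\mathcal O(\Delta_k),\qquad \alpha_k^2-1-\log\alpha_k^2=\mathcal O(\Delta_k^2),\qquad \beta_k=\frac{t-a}{\sqrt{2a}}+\mathcal O(\Delta_k).\tag{4.2}
$$

We also have $1-2\delta\le\sum_k\Delta_k\le1$ and $\sum_k\Delta_k^2\le\delta$, where all sums run over $2\le k\le n$.

(i) Since $V$ is triangular, $\ell=\log(t/a)+\sum_k\log\alpha_k^2=\mathcal O(1)$. Consequently

$$
e^{-\ell/n}=1-\ell/n+\mathcal O(n^{-2}).\tag{4.3}
$$

The first row of $U=V-I$ is $\mathcal O(1)$, and its $k$th row is $\mathcal O(\sqrt{\Delta_k})$. Summing squares gives $U=\mathcal O(1)$, so $V^TV-I=U+U^T+U^TU=\mathcal O(1)$. Together with (4.3) and $\|I\|=\sqrt n$, this proves $P-I=\mathcal O(1)$.

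(ii) Let $\psi=\|V\|^2-n$. By orthonormality and (4.2),

$$
\psi-\ell=\frac ta-1-\log\frac ta+\sum_k(\alpha_k^2-1-\log\alpha_k^2)+\sum_k\Delta_k\beta_k^2=g+\mathcal O(\delta).
$$

In particular $\psi=\mathcal O(1)$. By (4.3), $\operatorname{tr}P=e^{-\ell/n}(n+\psi)=n+\psi-\ell+\mathcal O(1/n)$, and $1/n\le2\delta$.

(iii) Differentiating $\log\det P=0$ once and twice at $t=a$ gives $\operatorname{tr}P'(a)=0$ and $\|P'(a)\|^2=\operatorname{tr}P''(a)$. Now apply (ii). ∎

We restore the index $i$ and define

$$
Z=\sigma_0^{-1}\Big(\bigotimes_iW_i(\theta_i^0)\Big)x,\qquad Q(\theta)=Z^T\Big(\bigotimes_iP_i(\theta_i)\Big)Z .
$$

Under the true parameter, $Z\sim N(0,I_N)$. Note that $Q(\theta^0)=\|Z\|^2$.

**Lemma 2.** *If $Z\ne0$, the maximum likelihood estimators are obtained by minimizing $Q$ over $C$ and setting*

$$
\frac{\hat\tau}{\tau_0}=\frac{Q(\hat\theta)}N\exp\Big\{\sum_i\frac{\ell_i(\hat\theta_i)}{n_i}\Big\}.\tag{4.4}
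$$

*Proof.* The vector $Z$ is a fixed invertible linear transform of $x$. Under $(\theta,\sigma^2)$, its inverse covariance matrix is

$$
\frac{\tau_0}{\tau}\bigotimes_iV_i(\theta_i)^TV_i(\theta_i)=\frac1s\bigotimes_iP_i(\theta_i),\qquad s=\frac\tau{\tau_0}\exp\Big\{-\sum_i\frac{\ell_i(\theta_i)}{n_i}\Big\}.
$$

Every $P_i$ has determinant one, so minus twice the loglikelihood is $N\log s+Q(\theta)/s$ plus a constant. For fixed $\theta$, the variable $s$ ranges over $(0,\infty)$. The minimum is attained at $s=Q(\theta)/N$, and its value is strictly increasing in $Q(\theta)$. ∎

**Lemma 3.** *Let $A$ be a nonrandom symmetric matrix, and let $Y=Z^TAZ-\operatorname{tr}A$.*

(i) *For $1\le p<\infty$, $\|Y\|_{L^p}\le K_p\|A\|$.*

(ii) *If $\|A\|^2\to\gamma$ and $\|A\|_{\rm op}\to0$, then $Y\Rightarrow N(0,2\gamma)$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $A$. For real $z$ with $|z|\,\|A\|_{\rm op}\le1/4$,

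$$
\log Ee^{zY}=\sum_j\Big(-\tfrac12\log(1-2z\lambda_j)-z\lambda_j\Big)=z^2\|A\|^2\big(1+O(|z|\,\|A\|_{\rm op})\big).
$$

This proves (ii). For (i), scale so that $\|A\|=1$ and take $z=\pm1/4$. Then $Ee^{|Y|/4}$ is bounded by an absolute constant. ∎

With $D=\operatorname{diag}(\sqrt{N_1},\dots,\sqrt{N_d})$, put

$$
S_0=\frac{\|Z\|^2-N}{\sqrt N},\qquad S=D^{-1}\nabla Q(\theta^0),\qquad H(\theta)=D^{-1}\nabla^2Q(\theta)D^{-1},
$$

and let $G(\theta)=\operatorname{diag}\big(g_i''(\theta_i)\big)=\operatorname{diag}\big(\theta_i^{-2}+1/\theta_i^0\big)$.

**Lemma 4.** (i) *The vector $(S_0,S)$ is bounded in $L^p$ for every finite $p$, and*

$$
(S_0,S)\Rightarrow N\big(0,\ 2\operatorname{diag}(1,G(\theta^0))\big).
$$

(ii) *There are random variables $M\ge0$, bounded in $L^p$ for every finite $p$, such that*

$$
\sup_{\theta\in B}\|H(\theta)-G(\theta)\|\le K\delta+M/\sqrt{n_*}.
$$

*Proof.* (i) Let $A_0=N^{-1/2}I_N$ and

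$$
A_i=N_i^{-1/2}\;I\otimes\dots\otimes P_i'(\theta_i^0)\otimes\dots\otimes I,\qquad 1\le i\le d.
$$

Because $\operatorname{tr}P_i'(\theta_i^0)=0$, we have $S_i=Z^TA_iZ-\operatorname{tr}A_i$ for $0\le i\le d$, and $\operatorname{tr}(A_iA_j)=0$ for $i\ne j$. Moreover $\|A_0\|=1$, and $\|A_i\|^2=\|P_i'(\theta_i^0)\|^2\to g_i''(\theta_i^0)$ for $i\ge1$. All the operator norms are at most $K/\sqrt{n_*}\to0$. Apply Lemma 3 to each fixed linear combination of $A_0,\dots,A_d$, and use the Cramér–Wold device.

(ii) We have $EQ(\theta)=\prod_k\operatorname{tr}P_k(\theta_k)$. By Lemma 1(ii), uniformly on $B$,

$$
EH_{ii}=\big(g_i''(\theta_i)+O(\delta)\big)\prod_{k\ne i}\big(1+O(1/n_k)\big),\qquad EH_{ij}=O\big((n_in_j)^{-1/2}\big)\quad(i\ne j).
$$

Thus $\sup_B\|EH-G\|\le K\delta$, by (2.1).

Let $F=Q-EQ$, and let $\kappa$ be a fixed multi-index with $\kappa_i\ge1$. Then $\partial^\kappa F(\theta)$ is the centered quadratic form with matrix $\bigotimes_kP_k^{(\kappa_k)}(\theta_k)$. By Lemma 1(i), the $i$th factor has norm $O(1)$, and each other factor has norm $O(\sqrt{n_k})$. Lemma 3(i) gives

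$$
\sup_{\theta\in B}\|\partial^\kappa F(\theta)\|_{L^p}\le K_{p,\kappa}\sqrt{N_i}.\tag{4.5}
$$

Since $J$ has length at least one, every smooth $f$ on $J$ satisfies $\sup_J|f|\le\int_J(|f|+|f'|)$. Using this in each coordinate in turn, we get, for smooth $f$ on $B$,

$$
\sup_B|f|\le\sum_{\omega\in\{0,1\}^d}\int_B|\partial^\omega f| .
$$

Take $f=\partial_i\partial_jF$. By Minkowski's inequality and (4.5), the variables $M_{ij}=N_i^{-1/2}\sup_B|\partial_i\partial_jF|$ are bounded in $L^p$. Finally, $\sup_B|H_{ij}-EH_{ij}|=M_{ij}/\sqrt{N_j}$ and $N_j\ge n_*$, so we may take $M=\sum_{i,j}M_{ij}$. ∎

**Proof of Theorem 1.** Let $\eta=(|S_0|+\|S\|+M)/\sqrt{n_*}$. By Lemma 4, $\eta\to0$ in probability. Under (2.4),

$$
E\sum_\nu\eta^{2q}\le K\sum_\nu n_*^{-q}<\infty,
$$

so $\eta\to0$ almost surely.

Put $c=\min_i1/(2\theta_i^0)$, so that $G\succeq2cI$ on all of $B$. By Lemma 4(ii), whenever $\delta+\eta$ is below a fixed positive constant, $H\succeq cI$ on all of $B$. We work on this event.

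Let $h=D(\hat\theta-\theta^0)$. The segment from $\theta^0$ to $\hat\theta$ lies in $B$, so Lemma 2 and Taylor's formula give

$$
0\ \ge\ Q(\hat\theta)-Q(\theta^0)\ \ge\ S^Th+\tfrac c2\|h\|^2 .
$$

It follows that

$$
\|h\|\le2\|S\|/c,\qquad |Q(\hat\theta)-Q(\theta^0)|\le\|S\|^2/(2c).\tag{4.6}
$$

Since $\ell_i(\theta_i^0)=0$ and $\ell_i'$ is bounded, $|\ell_i(\hat\theta_i)|/n_i\le K|h_i|/\sqrt{Nn_i}$. Hence (4.4) becomes

$$
\frac{\hat\tau}{\tau_0}=\Big(1+\frac{S_0}{\sqrt N}+r_1\Big)e^{r_2},\qquad |r_1|\le\frac{K\|S\|^2}N,\qquad |r_2|\le\frac{K\|S\|}{\sqrt{Nn_*}}.\tag{4.7}
$$

By (4.6) and (4.7), both $\|\hat\theta-\theta^0\|$ and $|\hat\tau-\tau_0|$ are at most $K\eta$. As $\hat\sigma^2=\hat\tau/\prod_i\hat\theta_i$, this proves (3.1) in both modes of convergence.

These bounds hold for every minimizer of $Q$ over $C$. When $\delta+\eta$ is small enough, every minimizer is therefore interior to $C$, and so gives a local maximizer of the unrestricted likelihood. It is also a critical point of $Q$, which is strictly convex on $B$, so it is unique. ∎

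**Proof of Theorem 2.** With probability tending to one, $\nabla Q(\hat\theta)=0$. This equation says that

$$
S+\bar Hh=0,\qquad \bar H=\int_0^1H\big(\theta^0+w(\hat\theta-\theta^0)\big)\,dw .
$$

By Lemma 4(ii) and consistency, $\bar H\to G(\theta^0)$ in probability. Together with (4.7), this gives

$$
\sqrt N(\hat\tau-\tau_0)=\tau_0S_0+o_p(1),\qquad h=-G(\theta^0)^{-1}S+o_p(1).
$$

By Lemma 4(i), the joint limit is centered normal with covariance $2\operatorname{diag}(\tau_0^2,G(\theta^0)^{-1})$. Since $1/g_i''(\theta_i^0)=(\theta_i^0)^2/(1+\theta_i^0)$, this is (3.2). ∎

## 5. Balanced lattices in two and higher dimensions

In Ying (1993), the lattices are indexed by their size vectors $(n_1,\dots,n_d)$. They become dense, which is (2.3), and they satisfy $\max_in_i\le Ln_*$ for a constant $L$. At most $(Lj)^d$ such size vectors have $n_*=j$, so (2.4) holds with $q=d+2$. Theorem 1 therefore contains his Theorems 1 and 3. Theorem 2 contains his limits (3.2), (3.4), (5.8) and (5.9).

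His two remaining assertions concern the joint law of $\hat\theta$ and $\hat\sigma^2$. Both are cases of the next result.

**Theorem 3.** *Assume* (2.3), *and let $b=b(\nu)>0$ satisfy $b/N_i\to w_i<\infty$ for each $i$. Then*

$$
\sqrt b\,\big(\hat\theta-\theta^0,\ \hat\sigma^2-\sigma_0^2\big)\Rightarrow\Big(\xi_1,\dots,\xi_d,\ -\sigma_0^2\sum_i\xi_i/\theta_i^0\Big),\tag{5.1}
$$

*where the $\xi_i$ are independent and $\xi_i\sim N\big(0,\,2w_i(\theta_i^0)^2/(1+\theta_i^0)\big)$.*

*Proof.* Since $b/N\to0$, Theorem 2 gives $\sqrt b\,(\hat\theta-\theta^0,\hat\tau-\tau_0)\Rightarrow(\xi,0)$. Apply the delta method to $\sigma^2=\tau/\prod_i\theta_i$. ∎

For $d=2$, write $(n_1,n_2)=(m,n)$ and $\theta=(\lambda,\mu)$, so that $N_1=n$ and $N_2=m$. If $n/m\to\rho$, take $b=n$, which gives $(w_1,w_2)=(1,\rho)$. The limit in (5.1) then has covariance matrix

$$
\begin{pmatrix}
\dfrac{2\lambda_0^2}{1+\lambda_0}&0&\dfrac{-2\sigma_0^2\lambda_0}{1+\lambda_0}\\[2ex]
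0&\dfrac{2\rho\mu_0^2}{1+\mu_0}&\dfrac{-2\rho\sigma_0^2\mu_0}{1+\mu_0}\\[2ex]
\dfrac{-2\sigma_0^2\lambda_0}{1+\lambda_0}&\dfrac{-2\rho\sigma_0^2\mu_0}{1+\mu_0}&2\sigma_0^4\Big(\dfrac1{1+\lambda_0}+\dfrac\rho{1+\mu_0}\Big)
\end{pmatrix},
$$

which has rank two for $\rho>0$. This is Ying's (3.5).

For general $d$, suppose that $N^{1/d}/n_i\to\rho_i>0$ and take $b=N^{(d-1)/d}$. Since $\prod_i\rho_i=1$, we get $w_i=1/\rho_i=\prod_{j\ne i}\rho_j$, and (5.1) is his (5.10).
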